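# UCB for Large-Scale Good Selection: The Price of Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fan, and Hong (2025) showed that a broad class of upper confidence bound (UCB) algorithms, which select the most-sampled alternative, is sample optimal when variances are bounded and one alternative leads all others by a constant gap. We determine how far this result extends when several alternatives lie within that gap and any of them is an acceptable selection. We first show that replacing inferior alternatives by exact copies of the best can drive the probability of good selection to zero, for every algorithm in the class and every linear budget. We then prove matching lower and upper bounds. With at most $g$ good alternatives among $k$, the critical budget has order $k+g\sqrt k$ for an eventually positive exploration bonus and $k+g\sqrt k/\log k$ for the greedy algorithm. No non-negative bonus does better. The obstruction is the sign of the bonus. For a bonus that subtracts $A$ standard errors, the worst-case budget exponent falls continuously from $5/4$ to $1$ as $A$ rises from $0$ to $1$, and sample optimality is restored exactly when $A>1$.

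## 1. Introduction

In ranking and selection (R&S), a sampling budget is spent on $k$ noisy alternatives in order to find one with a large mean. When $k$ is large, an algorithm is called sample optimal if a budget proportional to $k$ keeps its success probability away from zero.

Li, Fan, and Hong (2025), hereafter LFH, studied a meta-UCB algorithm for this problem. It samples the alternative that maximizes the sample mean plus a bonus $f(n)$, and it finally selects the alternative sampled most often. Their Theorem 1 gives sample optimality for every non-negative vanishing bonus, assuming variances at most $\sigma^2$ and an indifference-zone (IZ) gap $\gamma$. Their Proposition 1 covers gaps $(i/k)^\beta$ with $\beta<1/2$.

Large problems often contain many nearly best alternatives. The usual objective is then the probability of good selection (PGS), which accepts any alternative within $\gamma$ of the best. One might expect the IZ guarantee to carry over, since improving an inferior alternative only adds an acceptable answer.

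We show that it fails by a polynomial factor. An optimistic algorithm spreads its budget over the good alternatives. Meanwhile, one of the inferior alternatives may begin with an observation of order $\sqrt k$, which earns it order $\sqrt k$ further observations. That alternative can be the most sampled one, although the inferior alternatives together receive a negligible share of the budget.

Table 1 gives the resulting budgets. Each entry is both an upper and a lower bound, in the sense of Theorems 2 and 3. The function $\theta$ decreases continuously from $1/4$ to $0$ on $(0,1)$.

**Table 1. Critical budget with at most $g$ good alternatives.**

| Bonus | General $g$ | $g$ of order $k$ |
|---|---|---|
| $f\ge0$, eventually positive (UCB-E, lil'UCB) | $k+g\sqrt k$ | $k^{3/2}$ |
| $f\ge 0$, eventually zero (greedy) | $k+g\sqrt k/\log k$ | $k^{3/2}/\log k$ |
| $f(n)\sim-A\sigma/\sqrt n$, $0<A<1$ | $k+gk^{\theta(A)+o(1)}$ | $k^{1+\theta(A)+o(1)}$ |
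| $f(n)\sim-A\sigma/\sqrt n$, $A>1$ | $k$ | $k$ |

Thus LFH's Theorem 1 extends to $O(\sqrt k)$ good alternatives, and no member of their class goes beyond order $\sqrt k\log k$. A sufficiently negative bonus removes the restriction, with the same estimator and the same selection rule. We also show that their threshold $\beta=1/2$ is abrupt: from there on, the algorithm may select one of the worst alternatives with probability tending to one.

These lower bounds concern the algorithm together with its selection rule. Other procedures achieve good selection with a linear budget, as discussed in Section 5.2.

### 1.1. Related Literature

The closest results are those of Li, Fan, and Hong (2023, 2024). They prove sample optimality for the PGS of greedy procedures, assuming normal observations and a bounded number of good alternatives. Their procedures select by sample mean. Eckman and Henderson (2018) examine when IZ guarantees imply PGS guarantees. For bounded observations, median elimination achieves good selection with a linear budget (Even-Dar et al. 2006). In that setting, selecting the most-played arm of a classical UCB algorithm loses only a logarithmic factor (Bubeck et al. 2011). To our knowledge, the polynomial loss and the transition in Table 1 are new.

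Several ingredients have precedents. UCB1 divides its budget evenly between identical arms (Kalvit and Zeevi 2021), whereas greedy policies settle on one (Zhou et al. 2026). Degenne and Koolen (2019) handle multiple correct answers by committing to one of them. Sukenik and Merlis (2026) observe numerically that an extra optimal arm can hurt under a different criterion. Banihashem et al. (2023) study pessimistic indices as a model of myopic behavior.

Our boundary-crossing viewpoint comes from LFH. The critical constant $1$ for square-root boundaries goes back to Blackwell and Freedman (1964). The associated exponents are due to Breiman (1967), Novikov (1971), and Uchiyama (1980). Denisov et al. (2025) treat random walks with more than two moments, and we borrow their idea of building a supermartingale from a parabolic cylinder function. Our crossing bounds must hold uniformly over all laws with bounded variance and over all crossing levels, so we prove them directly.

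Section 2 states the problem, and Section 3 develops the PGS analysis. Section 4 finds the critical budgets, Section 5 gives extensions, and Section 6 concludes. Proofs are in the E-Companion.

## 2. Problem Statement

### 2.1. Notations and Preliminaries

Alternative $i\in\{1,\dots,k\}$ produces i.i.d. observations $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$ and variance at most $\sigma^2$. The streams are independent, and $\bar X_i(n)$ is the mean of the first $n$ observations.

Fix $\gamma>0$ and let $\mu^*=\max_i\mu_i$. Alternative $i$ is *good* if $\mu_i>\mu^*-\gamma$ and *inferior* otherwise. For $1\le g\le k$, let $\mathcal I(k,g)$ be the set of instances with at most $g$ good alternatives. The class $\mathcal I(k,1)$ is exactly LFH's IZ class.

Let $\mathrm{PGS}(k,g,B)$ be the infimum over $\mathcal I(k,g)$ of the probability of selecting a good alternative with budget $B$. We always take $k\geq2$ and $B>k$.

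**Definition 1 (Sample Optimality).** An algorithm is sample optimal with $g(k)$ good alternatives if, for some $c>1$,
$$\liminf_{k\to\infty}\mathrm{PGS}(k,g(k),\lceil ck\rceil)>0 .$$

### 2.2. The Meta-UCB Algorithm with a Signed Bonus

Define the UCB value $U_i(n)=\bar X_i(n)+f(n)$, and let $n_i$ be the current sample size of alternative $i$.

**Algorithm 1 (Meta-UCB, LFH).** Observe each alternative once. While fewer than $B$ observations have been taken, sample the alternative maximizing $U_i(n_i)$. Then select the alternative maximizing $n_i$.

Ties go to the smallest label. Except for Proposition 2, our lower bounds hold under any tie-breaking rule.

**Assumption 1.** The bonus $f$ does not depend on $k$ or $B$. It satisfies $f(n)\to0$ and $\inf_nf(n)>-\gamma$.

LFH's class corresponds to $f\ge0$. Bonuses tuned to $k$ and $B$ are treated in Section 5.2.

Fix $\gamma_0\in(0,\gamma)$ with $\inf_n f(n)>-\gamma_0$, and define
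$$P_f=\inf\Pr\{U(n)\ge\mu-\gamma_0\text{ for all }n\ge1\}.$$
The infimum is over all laws with mean $\mu$ and variance at most $\sigma^2$. The constant $P_f$ is the success probability that LFH's argument delivers in the IZ case.

## 3. PGS Analysis of the Meta-UCB Algorithm

### 3.1. Boundary Crossing with Many Good Alternatives

Let $T_i(x)=\inf\{n\ge1:U_i(n)<x\}$. The following is immediate from the sampling rule.

**Property 1.** If in every round some alternative has UCB value at least $x$, then $n_i\le T_i(x)$ for all $i$ throughout the run.

LFH let the best alternative hold up the boundary $x$. A group of alternatives can also hold it up collectively, even when each member crosses it early.

**Lemma 1 (A Sufficient Condition for Failure).** Let $\mathcal H$ be a set of alternatives, $x\in\mathbb R$, and $N\ge1$ an integer. Suppose that, on a given sample path,
$$T_i(x)\le N\ \text{ for all }i\in\mathcal H,\qquad\sum_{i\in\mathcal H}T_i(x)>B,\tag{1}$$
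$$\min_{n\le N}U_j(n)>\max_{i\in\mathcal H}U_i(1)\ \text{ for some }j\notin\mathcal H.\tag{2}$$
Then the selected alternative is not in $\mathcal H$.

For upper bounds, we measure how much budget is used before one good alternative pulls ahead. A *crossing time* is a variable of the form $\inf\{n:U(n)<x\}$ or $\inf\{n:U(n)\le x\}$, for any level $x$ and any law with variance at most $\sigma^2$.

**Lemma 2 (A Sufficient Budget).** Under Assumption 1, $P_f>0$. For each $\delta\in(0,1)$ there is $D\ge1$, independent of $k$ and $g$, with the following property. Let $t=\lceil\sqrt{Dk}\rceil$, and suppose that $\Phi,\Psi\ge0$ satisfy
$$\mathrm E[T;\,T\le t]\le\Phi+\Psi\Pr\{T>t\}\tag{3}$$
for every crossing time $T$. Then $\mathrm{PGS}(k,g,B)\ge P_f-\delta$ whenever
$$B\ge Dk+\frac2\delta\,(t+1+g\Phi+\Psi).$$

### 3.2. Effect of Copies of the Best Alternative

Our first example uses two fixed distributions.

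**Theorem 1 (Copies of the Best Destroy Sample Optimality).** Suppose that $f(n)\to0$ and $f(n)\ge-\sigma/\sqrt n$ for all large $n$. Fix $\rho\in(0,1)$ and $c>1$. Let $\lceil\rho k\rceil$ alternatives be $\mathrm{Normal}(\mu,\sigma^2)$. Let the others have the law of a variable $Y$ with
$$\mathrm EY\le\mu-\gamma,\qquad\operatorname{Var}Y\le\sigma^2,\qquad\Pr\{Y>y\}\ge e^{-y^{1/3}}\text{ for all large }y.$$
With $B=\lceil ck\rceil$, the probability of selecting a good alternative tends to zero.

The tail condition holds for the lognormal, Student's $t$, and Pareto families used in LFH's experiments. For $f\ge0$ and a single normal alternative, their theorem gives sample optimality. If instead 99% of the alternatives are copies of the best, the algorithm asymptotically always selects from the remaining 1%.

## 4. Critical Budgets of the Meta-UCB Algorithm

Constants in this section may depend on $f,\gamma,\gamma_0,\sigma,\delta$ and $\varepsilon$. They do not depend on $k$, $g$, $B$, or the instance.

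### 4.1. Non-Negative Bonuses

For $f\ge0$, set $r_f(k)=\sqrt k$ if $f$ is eventually positive, and $r_f(k)=\sqrt k/\log k$ otherwise.

**Theorem 2 (Critical Budget under Optimism).** Suppose that Assumption 1 holds with $f\ge0$, and let $\delta\in(0,1)$. There are constants $c_0,C>0$ such that:

(a) If $k<B(k)\le c_0\,g(k)\,r_f(k)$ for all large $k$, then
$$\liminf_{k\to\infty}\mathrm{PGS}(k,g(k),B(k))\le\delta .$$

(b) $\mathrm{PGS}(k,g,B)\ge P_f-\delta$ whenever $B\ge C(k+g\sqrt k)$. If $f$ is eventually zero, then $B\ge C(k+g\sqrt k/\log k)$ suffices.

In part (a), $\liminf$ can be replaced by $\limsup$ if $f$ is eventually zero. The same is true if $f$ is eventually positive and $n^\lambda f(n)$ is eventually non-increasing for some $\lambda>0$. This covers greedy, UCB-E, lil'UCB, and LFH's anytime bonus.

**Corollary 1.** Every fixed bonus in LFH's class is sample optimal with $O(\sqrt k)$ good alternatives. An eventually positive bonus is not sample optimal if $g(k)/\sqrt k\to\infty$. Greedy is sample optimal with $O(\sqrt k\log k)$ good alternatives, and no bonus in the class is sample optimal if $g(k)/(\sqrt k\log k)\to\infty$.

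### 4.2. Negative Bonuses

A negative bonus that vanishes with $n$ favors alternatives that have already been sampled often. To quantify this effect, define for $1<\nu<2$
$$\psi_\nu(y)=\int_0^\infty\big(e^{-uy-u^2/2}-1+uy\big)u^{-\nu-1}\,du .$$
This is a positive multiple of $e^{y^2/4}D_\nu(y)$, where $D_\nu$ is the parabolic cylinder function.

**Lemma 3.** For each $A\in(0,1)$ there is a unique $\nu(A)\in(1,2)$ with $\psi_{\nu(A)}(A)=0$. Moreover, $\psi_\nu(A)>0$ for $1<\nu<\nu(A)$, and $A\mapsto\nu(A)$ is an increasing bijection from $(0,1)$ to $(1,2)$.

Set
$$\theta(A)=\frac{2-\nu(A)}4\quad(0<A<1),\qquad\theta(1)=0 .$$

For a random walk $S_n$, let $\tau_A=\inf\{n\ge1:S_n<A\sqrt n\}$. Let $G_A(t)$ be the supremum of $\mathrm E[\tau_A\wedge t]$ over all centered increment laws with variance at most one.

**Lemma 4 (Uniform Square-Root Crossing).**

(a) If $A>1$, then $\sup_tG_A(t)<\infty$.

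(b) If $0<A<1$ and $1<\nu<\nu(A)$, then $G_A(t)\le C_{A,\nu}\,t^{1-\nu/2}$.

Lemma 4 concerns a boundary placed at the alternative's own mean. A mild regularity condition extends it to every level.

**Assumption 2 (with parameter $A>0$).** There are $n_0,K,\lambda>0$ such that, for all $n\ge m\ge n_0$,
$$f(n)\le-A\sigma/\sqrt n,\qquad|f(n)|\le K(m/n)^\lambda|f(m)| .$$

**Lemma 5 (Crossing at Any Level).** Suppose that Assumption 2 holds and $0<A'<A$. There is a constant $C$ such that $\mathrm E[T;\,T\le t]\le C\,G_{A'}(t)$ for every crossing time $T$ and every integer $t\geq 1$.

**Theorem 3 (Critical Budget under Pessimism).** Suppose that Assumption 1 holds, and let $\delta\in(0,1)$ and $\varepsilon>0$.

(a) If Assumption 2 holds with some $A>1$, there is $C$ such that $\mathrm{PGS}(k,k,B)\ge P_f-\delta$ whenever $B\ge Ck$.

(b) If $\sqrt nf(n)\to-A\sigma$ with $0<A\le1$, there is $C$ such that $\mathrm{PGS}(k,g,B)\ge P_f-\delta$ whenever $B\ge C(k+gk^{\theta(A)+\varepsilon})$.

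(c) If $\sqrt nf(n)\to-A\sigma$ with $0<A<1$, and $k<B(k)\le g(k)k^{\theta(A)-\varepsilon}$ for all large $k$, then $\mathrm{PGS}(k,g(k),B(k))\to0$.

Consider $f(n)=-A\sigma/\sqrt{n+n_0}$, with $A$ any real number and $n_0>(A\sigma/\gamma)^2$. By Theorems 1 and 3, this bonus is sample optimal for an unrestricted number of good alternatives **if and only if $A>1$**.

Knowledge of $\sigma$ is unnecessary, because $f(n)=-(\gamma/2)n^{-1/4}$ satisfies part (a) for every $\sigma$. Also, $P_f$ can be made arbitrarily close to one by making $f$ large on an initial segment; see the end of Section EC.1.8.

## 5. Extensions and Discussions

### 5.1. Polynomially Shrinking Gaps

LFH's Proposition 1 concerns $\mu_i=\mu_1-(i/k)^\beta$ for $i\geq2$, with $f(n)=a\log_2(2n)/\sqrt n$. For $\beta<1/2$ and suitably large $a$, a linear budget finds the exact best with any prescribed probability below one. For $\beta\ge1/2$, even approximate selection fails.

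**Proposition 1.** Let $\beta\ge1/2$, $\rho\in(0,1)$, and $c>1$. Suppose that $f(n)\to0$ and $f(n)\ge a/\sqrt n$ for some $a>0$ and all $n$. In the configuration above, let alternatives $i\le(1-\rho)k$ be noiseless, and let the others be normal with variance $\sigma^2$. With $B=\lceil ck\rceil$ and probability tending to one, the largest sample size and the largest sample mean both belong to alternatives with $i>(1-\rho)k$.

### 5.2. On Other UCB Algorithms

Tuning a non-increasing bonus to the problem size, as MOSS does, does not remove the polynomial loss.

**Proposition 2.** For $\delta\in(0,1)$ there are $c_0,k_0>0$, depending only on $\delta,\gamma,\sigma$, with the following property. If $k\ge k_0$ and $k<B\le c_0g\sqrt k/\log k$, then $\mathrm{PGS}(k,g,B)\le\delta$ for every non-increasing $f$, even one depending on $k$, $g$, and $B$.

LFH conjecture that their results extend to decoupled UCB values built from robust estimators. The analogue for good selection is false.

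**Proposition 3.** Let $U_i(n)$ be a fixed function of alternative $i$'s first $n$ observations, the same for all $i$. Let $u_n(y)$ be its value when all these observations equal $y$. Suppose that $u_n(y)>y$ for all $n,y$ and that $u_n(y)\to y$. Then Algorithm 1 is not sample optimal with $\lceil k/2\rceil$ good alternatives, even for bounded observations.

This includes a median-of-means or Catoni estimate plus a positive vanishing bonus. It does not contradict the conjecture in its original setting of a unique best alternative.

The loss can also be avoided by changing the selection rule. Suppose one selects $i$ with probability $n_i/B$, as in Bubeck et al. (2011). Step 1 of the proof of Lemma 2 then gives a PGS of at least $P_f-\delta/2-Dk/B$.

## 6. Concluding Remarks

The sample optimality of meta-UCB under bounded variances depends on good alternatives being scarce. It survives up to order $\sqrt k$ of them, or $\sqrt k\log k$ for greedy, and then fails. Subtracting more than one standard error restores it for all configurations.

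Three boundary cases remain open. For $f(n)=-\sigma/\sqrt{n+n_0}$, we show only that the budget is superlinear and at most $k^{1+o(1)}$. For non-negative bonuses that are both zero and positive infinitely often, our bounds differ by a factor $\log k$. For negative bonuses of size $o(n^{-1/2})$, we prove failure at linear budgets but do not find the exponent.

## References

Banihashem K, Hajiaghayi M, Shin S, Slivkins A (2023) Bandit social learning under myopic behavior. *Adv. Neural Inform. Processing Systems* 36.

Blackwell D, Freedman D (1964) A remark on the coin tossing game. *Ann. Math. Statist.* 35:1345–1347.

Breiman L (1967) First exit times from a square root boundary. *Proc. Fifth Berkeley Sympos. Math. Statist. Probab.*

Bubeck S, Munos R, Stoltz G (2011) Pure exploration in finitely-armed and continuous-armed bandits. *Theoret. Comput. Sci.* 412:1832–1852.

Chow YS, Lai TL (1975) Some one-sided theorems on the tail distribution of sample sums with applications to the last time and largest excess of boundary crossings. *Trans. Amer. Math. Soc.* 208:51–72.

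Degenne R, Koolen WM (2019) Pure exploration with multiple correct answers. *Adv. Neural Inform. Processing Systems* 32.

Denisov D, Sakhanenko A, Terveer S, Wachtel V (2025) Random walks with square-root boundaries: The case of exact boundaries $g(t)=c\sqrt{t+b}-a$. arXiv:2501.04554.

Eckman DJ, Henderson SG (2018) Guarantees on the probability of good selection. *Proc. Winter Simulation Conf.*

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Machine Learn. Res.* 7:1079–1105.

Kalvit A, Zeevi A (2021) A closer look at the worst-case behavior of multi-armed bandit algorithms. *Adv. Neural Inform. Processing Systems* 34.

Li Z, Fan W, Hong LJ (2023) The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

Li Z, Fan W, Hong LJ (2024) Efficient budget allocation for large-scale LLM-enabled virtual screening. arXiv:2408.09537.

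Li Z, Fan W, Hong LJ (2025) UCB for large-scale pure exploration: Beyond sub-Gaussianity. arXiv:2511.22273.

Novikov AA (1971) On stopping times for a Wiener process. *Theory Probab. Appl.* 16:449–456.

Spitzer F (1956) A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82:323–339.

Sukenik N, Merlis N (2026) Expected sample complexity in multi-armed bandits. arXiv:2610.09929.

Uchiyama K (1980) Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete* 54:75–116.

Zhou K, Li ML, Wang K (2026) The greedy advantage in finite-horizon bandits. arXiv:2607.29375.

---

# E-Companion

## EC.1. Proofs

By rescaling, we take $\sigma=1$. Write $\|f\|=\sup_n|f(n)|$ and let $\mathcal G$ be the set of good alternatives. The symbol $S_n$ denotes a random walk with centered increments $X_1,X_2,\dots$ of variance at most one. In the constructions, $\mu^*=0$, and "with high probability" means with probability tending to one as $k\to\infty$.

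### EC.1.1. Proof of Lemma 1

In every round, $\sum_{i\in\mathcal H}n_i\le B<\sum_{i\in\mathcal H}T_i(x)$. Hence some $i\in\mathcal H$ has $n_i<T_i(x)$, and so $U_i(n_i)\ge x$. Property 1 shows that every member of $\mathcal H$ ends with at most $N$ observations.

If $j$ ends with more than $N$ observations, the claim follows. Otherwise, (2) shows that no member of $\mathcal H$ is sampled twice. Since $B>k$, some other alternative is. ∎

### EC.1.2. Proof of Lemma 2

We use Lemmas 2 and 4 of LFH. For $b>0$, an integer $n_0\ge1$, and $H=\inf\{n\ge n_0:S_n<bn\}$, they give
$$\Pr\{S_n\ge-bn\text{ for all }n\}\ge e^{-\pi^2/(6b^2)},\qquad
\mathrm EH^2\le n_0^2\Big(2+\frac4{n_0b^2}\Big)e^{\pi^2/(6n_0b^2)}.$$
The first bound, with $b=\gamma_0+\inf_nf(n)$, shows that $P_f>0$.

*Step 1: Inferior alternatives.* Take $b=(\gamma-\gamma_0)/2$, and choose $n_0$ with $f(n)\le b$ for $n\ge n_0$. The second bound gives a constant $D_0\geq1$ such that $\mathrm E[T_i(\mu^*-\gamma_0)^2]\le D_0$ for every inferior $i$. Put $D=2D_0/\delta$.

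By Markov's inequality, the following both hold with probability at least $P_f-\delta/2$. A fixed best alternative never falls below $\mu^*-\gamma_0$, and $\sum_{i\notin\mathcal G}T_i(\mu^*-\gamma_0)^2\le Dk$. On this event, Property 1 shows that each inferior alternative receives at most $t$ observations. Together they receive at most $Dk$.

*Step 2: Good alternatives.* Run the algorithm on $\mathcal G$ alone, with the same streams and no budget limit. Let $Q$ be the total number of observations when some alternative first has $t+1$. We claim that
$$\mathrm EQ\le t+1+g\Phi+\Psi.\tag{EC.1}$$
This is clear if $|\mathcal G|=1$.

Otherwise, let $M_i=\min_{n\le t}U_i(n)$, and let $w$ be the smallest label maximizing $M_i$ over $\mathcal G$. For each $i\in\mathcal G$, let $j(i)$ be the smallest maximizer over $\mathcal G\setminus\{i\}$. Define
$$T_i'=\begin{cases}\inf\{n:U_i(n)<M_{j(i)}\},&i<j(i),\\ \inf\{n:U_i(n)\le M_{j(i)}\},&i>j(i).\end{cases}$$
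Then $T_i'>t$ if and only if $i=w$. Also, $j(i)=w$ for $i\ne w$.

While $n_w\le t$, we have $U_w(n_w)\ge M_w$. By the tie-breaking rule, no $i\ne w$ with $n_i=T_i'$ is sampled during this period. Therefore
$$Q\le t+1+\sum_{i\in\mathcal G}T_i'\,\mathbf 1\{T_i'\le t\}.$$
Conditional on the other streams, $T_i'$ is a crossing time. Applying (3) and using $\sum_i\Pr\{T_i'>t\}=1$ proves (EC.1).

*Step 3: Conclusion.* In the full run, the good alternatives are sampled in the same order as in the run on $\mathcal G$ alone. On the event of Step 1, they receive at least $B-Dk$ observations. By (EC.1) and Markov's inequality, $Q\le B-Dk$ with probability at least $1-\delta/2$. When both events occur, a good alternative has more observations than every inferior one. ∎

### EC.1.3. Proof of Theorem 1

Take $\mu=0$. Represent the partial sums of a normal alternative as $W(n)$, where $W$ is a Brownian motion. Let $T_0=\inf\{n:U(n)\le0\}$. We first show that $\mathrm ET_0=\infty$.

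Choose $n_0$ with $f(n)\ge-1/\sqrt n$ for $n\ge n_0$. With positive probability, $U(n)>0$ for all $n\le n_0$ and $W(n_0)>\sqrt{n_0}$. On this event,
$$T_0\ge\tau:=\inf\{s\ge n_0:W(s)\le\sqrt s\}.$$
Condition on the path up to time $n_0$. If $\tau$ had finite conditional mean, Wald's identity would give $\mathrm E[W(\tau)^2-\tau]=W(n_0)^2-n_0>0$. This contradicts $W(\tau)^2=\tau$.

As $x\downarrow0$, $T(x)$ increases to $T_0$. We can therefore fix $x>0$ and $m$ with $\mathrm E[T(x)\wedge m]>2c/\rho$. By the law of large numbers, $\sum_{i\in\mathcal G}T_i(x)>B$ with high probability.

Let $N=\lceil16x^{-2}\log k\rceil$. For large $k$, $f(N)\le x/2$, so $\Pr\{U_i(N)\ge x\}\le e^{-Nx^2/8}\le k^{-2}$ for good $i$. Thus (1) holds for $\mathcal H=\mathcal G$ with high probability.

An inferior $j$ satisfies
$$X_{j,1}>(\log k)^2,\qquad\sum_{n=2}^N|X_{j,n}|\le2N\,\mathrm E|Y|$$
with probability at least $\tfrac12\exp(-(\log k)^{2/3})$. With high probability, some inferior $j$ does so. For this $j$,
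$$\min_{n\le N}\bar X_j(n)\ge(\log k)^2/N-2\,\mathrm E|Y|,$$
which has order $\log k$. On the other hand, $\max_{i\in\mathcal G}X_{i,1}\le2\sqrt{\log k}$ with high probability. Since $f$ is bounded, (2) holds and Lemma 1 applies. ∎

### EC.1.4. Proof of Theorem 2

**Part (a).** Use $g'=\lfloor g/2\rfloor$ good alternatives of mean zero. The hypothesis forces $g\to\infty$, so eventually $g'\ge g/3$.

*Inferior alternatives.* There are at least $k/2$ of them. Put $\ell=\log(2/\delta)$ and $p=2\ell/k$. Give each the law of
$$-\gamma+(\xi-p)/\sqrt p,\qquad\xi\sim\mathrm{Bernoulli}(p),\tag{EC.2}$$
which has mean $-\gamma$ and variance $1-p$. With probability at least $1-\delta/2$, some inferior $j$ has $\xi=1$ on its first observation. Then, for every $N$,
$$\min_{n\le N}\bar X_j(n)\ge-\gamma-1+\frac{\sqrt{k/(2\ell)}}N.\tag{EC.3}$$

Set $K_0=\sqrt{2\ell}\,(\gamma+3+2\|f\|)$ and $N=\lfloor\sqrt k/K_0\rfloor$. The good observations below are at most $1$, so (EC.3) implies (2). Every large integer $N$ arises from some $k$. It therefore suffices to prove (1), with high probability, along an infinite set of values of $N$.

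*Case 1: $f$ has infinitely many zeros.* Let $N$ be a zero of $f$, and put $r=2\log k/N$. Give the good alternatives the law of $r-\zeta$, where $\zeta\sim\mathrm{Bernoulli}(r)$. Take $x=r$.

Let $J_i$ be the first time that $\zeta=1$ in stream $i$. Before that time $U_i(n)\ge x$, so $T_i(x)\ge J_i$. If $J_i\le N$, then $U_i(N)<x$. Since $\Pr\{J_i>N\}\le k^{-2}$, all good alternatives have $T_i(x)\le N$ with high probability.

By Chebyshev's inequality, with probability at least $1-4/g'$,
$$\sum_{i\in\mathcal G}J_i\ge\frac{g'}{2r}\ge\frac{g\sqrt k}{24K_0\log k}.$$
Thus (1) holds with high probability if $c_0<1/(24K_0)$.

*Case 2: $f(n)>0$ for all $n\ge n_1$.* The sequence $h(n)=\log f(n)-n^{-1/4}$ tends to $-\infty$. Hence infinitely many $N$ satisfy $h(N)\le h(n)$ for all $n_1\le n\le N$. For such $N$ and $n$,
$$f(n)/f(N)\ge1+n^{-1/4}-N^{-1/4}.$$

Give the good alternatives the law of $2f(N)\epsilon$, where $\epsilon=\pm1$ with equal probabilities. For large $N$ we have $2f(N)\le1$. Take $x=f(N)(1+N^{-1/4}/2)$, and let $\bar\epsilon_n$ be the average of the first $n$ signs. Hoeffding's inequality gives
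$$\Pr\{U(N)\ge x\}=\Pr\{\bar\epsilon_N\ge N^{-1/4}/4\}\le e^{-\sqrt N/32}.$$
Since $k=O(N^2)$, all good alternatives have $T_i(x)\le N$ with high probability.

For $n_1\le n\le N/16$,
$$\frac{U(n)-x}{f(N)}\ge2\bar\epsilon_n+n^{-1/4}-\tfrac32N^{-1/4}\ge2\bar\epsilon_n+\tfrac14n^{-1/4}.$$
Choose $n_2\ge n_1$ with $\sum_{n>n_2}e^{-\sqrt n/128}\le1/2$. By Hoeffding's inequality, the event $\{\bar\epsilon_n\ge-n^{-1/4}/8\text{ for all }n>n_2\}$ has probability at least $1/2$. Forcing the first $n_2$ signs to be $+1$ cannot reduce this probability. It also gives $U(n)\ge2f(N)\ge x$ for $n\le n_2$. Hence
$$\Pr\{T(x)>N/16\}\ge\kappa:=2^{-n_2-1}.$$

With high probability, therefore,
$$\sum_{i\in\mathcal G}T_i(x)\ge\kappa g'N/32\ge\kappa g\sqrt k/(192K_0).$$
This proves (1) if $c_0<\kappa/(192K_0)$.

For the regular bonuses described after the theorem, either $f$ is eventually zero or $h$ is eventually decreasing. Every large $N$ is then usable, which gives the $\limsup$ statement.

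**Part (b).** Inequality (3) always holds with $\Phi=t$ and $\Psi=0$. Lemma 2 gives the first claim.

Now suppose that $f(n)=0$ for $n\ge n_0$, and fix a crossing time $T$ at level $x$. Let $Z_n$ be the partial sums of the observations minus $x$. Let $q(s)$ be the probability that $Z_1,\dots,Z_s$ are all non-negative. If $T$ is defined with "$\le$", read "positive" for "non-negative" throughout. Independence of increments and $f\ge0$ give
$$q(s+s')\ge q(s)q(s'),\qquad q(s)\le\Pr\{T>s\}.$$

We also have $\Pr\{T>s\}\le n_0q(s)$ for $s\ge n_0$, by the cycle argument of Spitzer (1956). Indeed, $T>s$ implies that $Z_n$ is non-negative for $n_0\le n\le s$. Rotate the first $n_0$ increments to start just after the last minimizer of $Z_0,\dots,Z_{n_0-1}$. This makes the first $n_0$ partial sums non-negative and leaves the later ones unchanged. Each of the $n_0$ rotations preserves the law.

If $\Pr\{T>t\}\ge1/t$, then $\mathrm E[T;\,T\le t]\le t\le t^2\Pr\{T>t\}$. Otherwise $q(t)<1/t$, and for $1\le s\le t$,
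$$q(s)\le q(t)^{1/\lceil t/s\rceil}\le t^{-s/(2t)}.$$
In that case,
$$\mathrm E[T\wedge t]\le n_0+n_0\sum_{s\ge1}t^{-s/(2t)}\le n_0(1+2t/\log t).$$
So (3) holds with $\Phi=n_0(1+2t/\log t)$ and $\Psi=t^2$. Since $t$ has order $\sqrt k$, Lemma 2 completes the proof. ∎

Corollary 1 follows by taking $B=\lceil ck\rceil$. Use $\delta<P_f$ in part (b) and let $\delta\downarrow0$ in part (a).

### EC.1.5. Proof of Lemma 3

Let $h_A(u)=e^{-uA-u^2/2}-1+uA$. This is positive for $u\ge1/A$. For $0<u<1/A$, taking logarithms shows that it has the sign of
$$\sum_{j\ge2}A^ju^{j-2}/j-\tfrac12,$$
which increases from $(A^2-1)/2$ to $\infty$. For $0<A<1$, therefore, $h_A$ changes sign once, from negative to positive, at some $u_0$.

It follows that
$$u_0^\nu\psi_\nu(A)=\int_0^\infty h_A(u)(u/u_0)^{-\nu}\,\frac{du}u$$
is continuous and strictly decreasing in $\nu$. It tends to $+\infty$ as $\nu\downarrow1$, because $h_A(u)\sim Au$ at infinity. It tends to $-\infty$ as $\nu\uparrow2$, because $h_A(u)\sim(A^2-1)u^2/2$ at zero. This proves the first two claims.

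Finally, $\psi_\nu'(y)=\int_0^\infty(1-e^{-uy-u^2/2})u^{-\nu}du>0$ for $y\ge0$, so $\nu(\cdot)$ is strictly increasing. Since $h_0<0<h_1$, each $\psi_\nu$ has a zero in $(0,1)$. Thus $\nu(\cdot)$ is onto. ∎

For later use, define
$$V(s,w)=s^{\nu/2}\psi_\nu(w/\sqrt s)=\int_0^\infty\big(e^{-uw-u^2s/2}-1+uw\big)u^{-\nu-1}du .$$
Differentiation under the integral gives
$$-2\,\partial_sV=\partial_w^2V=\int_0^\infty e^{-uw-u^2s/2}u^{1-\nu}du.\tag{EC.4}$$
The right side is positive and decreasing in $s$. On $[0,\infty)$, both $\psi_\nu''$ and $\psi_\nu'''$ are bounded, and $\psi_\nu''(y)\le\Gamma(2-\nu)y^{\nu-2}$.

### EC.1.6. Proof of Lemma 4

Fix an increment law, and write $\tau=\tau_A$. No constant below depends on the law.

**Part (a).** Put $a=(A+1)/2$ and $\eta=A-a$. Let $F(t)=\mathrm E[\tau\wedge t]$ and $w_m=\Pr\{X_1<-\eta\sqrt m\}$. Then $\sum_{m\geq1}w_m\le\mathrm EX_1^2/\eta^2\le\eta^{-2}$.

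If $\tau>m$ and $X_{m+1}\ge-\eta\sqrt m$, then $S_{m+1}\ge a\sqrt m$. Consequently,
$$S_{\tau\wedge t}^2\ge a^2(\tau\wedge t-1)-a^2\sum_{m=1}^{t-1}m\,\mathbf 1\{\tau>m,\ X_{m+1}<-\eta\sqrt m\}.$$
Wald's identity gives $\mathrm ES_{\tau\wedge t}^2\le F(t)$. Also, $m\Pr\{\tau>m\}\le F(m)$, and $X_{m+1}$ is independent of $\{\tau>m\}$. With $\kappa=a^2/(a^2-1)$, we obtain
$$F(t)\le\kappa\Big(1+\sum_{m<t}w_mF(m)\Big).$$
By induction, $F(t)\le\kappa\prod_{m<t}(1+\kappa w_m)\le\kappa e^{\kappa/\eta^2}$.

**Part (b).** Write $\psi=\psi_\nu$. Since $\psi(A)>0$, we can choose $0<A_1<A_2<A$ with $\psi(A_1)>0$. Multiply $\psi$ by a smooth cutoff to obtain $\varphi\ge0$ that vanishes on $(-\infty,A_1]$ and equals $\psi$ on $[A_2,\infty)$.

Then $|\varphi'''|\le C$ and $|\varphi''(y)|\le C|y|^{\nu-2}$. In particular, $\varphi'$ is Hölder continuous of order $\nu-1$. For $z\ge A_2$ and all real $d$,
$$\varphi(z+d)\le\varphi(z)+\varphi'(z)d+\tfrac12\varphi''(z)d^2+C\min\{|d|^3,|d|^\nu\}.\tag{EC.5}$$
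The cubic bound is Taylor's theorem. The other bound follows from Hölder continuity and $\varphi''(z)\ge0$.

Define
$$\widetilde V(n,w)=n^{\nu/2}\varphi(w/\sqrt n),\qquad e_n=\mathrm E\min\{|X_1/\sqrt n|^3,|X_1/\sqrt n|^\nu\}.$$
For every $y\ge0$,
$$\sum_{n\le y^2}y^\nu n^{-\nu/2}+\sum_{n>y^2}y^3n^{-3/2}\le Cy^2 .$$
Hence $\sum_ne_n\le C$.

Choose $n_1$ with $A\sqrt n\ge A_2\sqrt{n+1}$ for $n\ge n_1$. For such $n$ and $w\ge A\sqrt n$,
$$\begin{aligned}
\mathrm E\widetilde V(n+1,w+X_1)&\le V(n+1,w)+\tfrac12\partial_w^2V(n+1,w)+C(n+1)^{\nu/2}e_{n+1}\\
&\le V(n,w)+C(n+1)^{\nu/2}e_{n+1}\\
&\le(1+C'e_{n+1})\widetilde V(n,w).
\end{aligned}$$
The first line uses (EC.5). The second uses (EC.4) and the monotonicity of $\partial_w^2V$ in time. The third uses $\widetilde V(n,w)=V(n,w)\ge\psi(A)n^{\nu/2}$.

Let $v_n=\mathrm E[\widetilde V(n,S_n);\,\tau>n]$. Since $\widetilde V\ge0$, we get $v_{n+1}\le(1+C'e_{n+1})v_n$. The bound $\varphi(y)\le C(1+y^2)$ controls $v_{n_1}$, so $v_n$ is uniformly bounded. Therefore
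$$\Pr\{\tau>n\}\le\frac{v_n}{\psi(A)n^{\nu/2}}\le Cn^{-\nu/2}\qquad(n\geq n_1).$$
Summing over $n<t$ proves the claim. ∎

### EC.1.7. Proof of Lemma 5

We need a last-exit inequality of the type proved by Chow and Lai (1975).

**Lemma EC.1.** For $b>0$, let $L(b)=\sup\{n\ge1:S_n\le-bn\}$, with $\sup\emptyset=0$. Then $\mathrm EL(b)\le C_0/b^2$ for an absolute constant $C_0$.

*Proof.* Let $n$ range over $2,4,8,\dots$, and put $y=bn/6$. If $n/2\le L(b)<n$, then $\max_{j\le n}(-S_j)\ge3y$. This requires either a step below $-y$ or two successive descents of size at least $y$. By the strong Markov property and Kolmogorov's inequality, its probability is at most
$$n\Pr\{|X_1|>bn/6\}+\big(36/(b^2n)\big)^2 .$$
Use this bound for $n>b^{-2}$ and the bound $1$ otherwise. Multiplying by $n$ and summing gives
$$\mathrm EL(b)\le\frac2{b^2}+\frac{48\,\mathrm EX_1^2}{b^2}+\frac{2\cdot36^2}{b^2}.\qquad∎$$

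*Proof of Lemma 5.* Center the law, and write the crossing level as $-\eta$. Put $\epsilon=1-A'/A$. Let $m$ be the first $n\ge n_0$ with $\eta>\epsilon|f(n)|$, with $m=\infty$ if there is none.

For $n_0\le n<m$, the event $T>n$ implies
$$S_n\ge n|f(n)|-\eta n\ge(1-\epsilon)n|f(n)|\ge A'\sqrt n .$$
Let $\tau'$ be the time $\tau_{A'}$ for the walk $(S_{rn_0}/\sqrt{n_0})_{r\ge1}$. Then $T\wedge m\le n_0\tau'$, so
$$\mathrm E[T\wedge m\wedge t]\le n_0G_{A'}(t).\tag{EC.6}$$
This proves the lemma if $t\le m$.

Suppose that $m<t$, so $\eta>0$. Choose an integer $R\ge2$ with $KR^{-\lambda}\le\epsilon/4$. Assumption 2 gives $|f(n)|\le\eta/4$ for $n\ge Rm$. If $Rm\le T<\infty$, then
$$S_m+\eta m\ge0,\qquad S_T+\eta T\le\eta T/4\le\eta(T-m)/2 .$$
Hence $S_T-S_m\le-\eta(T-m)/2$.

It follows that $T-m\le Rm+L$ on $\{m<T<\infty\}$, where $L$ is the last-exit time $L(\eta/2)$ of the increments after time $m$. This variable is independent of $\{T>m\}$. Since $\eta>\epsilon|f(m)|\ge\epsilon A/\sqrt m$, Lemma EC.1 gives $\mathrm EL\le4C_0m/(\epsilon A)^2$. Therefore
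$$\mathrm E[T;\,T\le t]\le\mathrm E[T\wedge m]+Cm\Pr\{T>m\}\le(1+C)\,\mathrm E[T\wedge m].$$
Now apply (EC.6). ∎

### EC.1.8. Proof of Theorem 3

**Part (a).** Choose $A'\in(1,A)$. Lemmas 4(a) and 5 give (3) with a constant $\Phi$ and $\Psi=0$. Apply Lemma 2.

**Part (b).** Assumption 2 holds with $\lambda=1/2$ and any parameter smaller than $A$. By Lemma 3, we can choose $A'<A$ and $1<\nu<\nu(A')$ with $(2-\nu)/4\le\theta(A)+\varepsilon$. Lemmas 4(b) and 5 give (3) with $\Psi=0$ and
$$\Phi=Ct^{1-\nu/2}=O(k^{\theta(A)+\varepsilon}).$$
Apply Lemma 2.

**Part (c).** We begin with a Brownian estimate. Fix $A_1\in(0,1)$ and $\eta>0$, and put $\nu=\nu(A_1)$. Start a Brownian motion at $W(1)=y\in[2,3]$, and let $\tau=\inf\{s\ge1:W(s)\le A_1\sqrt s\}$. We claim that, for some $c'>0$,
$$\Pr\{\tau>t\}\ge c't^{-\nu/2-\eta}\qquad(t\ge1).\tag{EC.7}$$

By (EC.4), $V(s\wedge\tau,W(s\wedge\tau))$ is a local martingale. It is a martingale on $[1,t]$, because $0\le\psi_\nu(z)\le Cz^2$ for $z\ge A_1$. It vanishes at $\tau$. For any $r>1$, Hölder's inequality therefore gives
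$$0<\psi_\nu(2)\le\psi_\nu(y)=t^{\nu/2}\,\mathrm E\big[\psi_\nu(W(t)/\sqrt t);\,\tau>t\big]\le C_r\,t^{\nu/2}\Pr\{\tau>t\}^{1-1/r}.$$
Taking $r$ large proves (EC.7).

Now use $g'=\lfloor g/2\rfloor$ standard normal alternatives, and give the others the law (EC.2). Put
$$N=\lfloor\sqrt k/\log k\rfloor,\qquad x=f(N)+2\sqrt{\log k/N}.$$
Each good $i$ has $\Pr\{U_i(N)\ge x\}\le k^{-2}$, so all have $T_i(x)\le N$ with high probability. The right side of (EC.3) has order $\log k$, while $\max_{i\in\mathcal G}X_{i,1}\le2\sqrt{\log k}$ with high probability. Thus (2) holds with probability at least $1-\delta/2-o(1)$.

It remains to bound $\sum_{i\in\mathcal G}T_i(x)$ from below. Take $\eta$ small enough that $A_1=A+2\eta<1$, and put
$$m=\lfloor\eta^2N/(4\log k)\rfloor=k^{1/2-o(1)}.$$
For large $k$ we have $0<x\le2\sqrt{\log k/N}\le1$. Hence $nx\le\eta\sqrt n$ for $n\le m$. Choose $n_0$ with $-nf(n)\le(A+\eta)\sqrt n$ for $n\ge n_0$. Then $T(x)>m$ whenever
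$$S_n\ge n(1+\|f\|)\ \text{ for }n<n_0,\qquad S_n>A_1\sqrt n\ \text{ for }n_0\le n\le m .$$

With a fixed positive probability, the first condition holds and $S_{n_0}/\sqrt{n_0}\in[2,3]$. Brownian scaling and (EC.7) then give
$$q:=\Pr\{T(x)>m\}\ge c''m^{-\nu(A_1)/2-\eta}.$$
Consequently, $g'qm\ge gk^{\theta(A_1)-\eta/2-o(1)}$. Since $\theta$ is continuous, this exceeds $4B$ for small $\eta$ and large $k$. Moreover, $g'q\ge4B/m\to\infty$.

With high probability, at least $g'q/2$ good alternatives therefore have $T_i(x)>m$, which proves (1). Lemma 1 gives $\limsup\mathrm{PGS}\le\delta/2$, and $\delta$ was arbitrary. ∎

To make $P_f$ close to one, let $f(n)=M>0$ for $n<n_0$ and $f(n)=-2/\sqrt n$ afterward. Take $n_0\ge64/\gamma^2$ and $\gamma_0=\gamma/2$. Chebyshev's inequality for $n<n_0$ and Lemma EC.1 for $n\ge n_0$ give
$$1-P_f\le\frac{n_0}{M^2}+\frac{16C_0}{n_0\gamma^2}.$$
Choose $n_0$ large and then $M$ large.

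### EC.1.9. Proof of Proposition 1

Take $\mu_1=0$, and let $\mathcal H$ be the set of noiseless alternatives. For $x>0$ and $i\in\mathcal H$, we have $T_i(x)\ge a^2/(x-\mu_i)^2$. Hence
$$\liminf_{k\to\infty}\frac1k\sum_{i\in\mathcal H}T_i(x)\ge a^2\int_0^{1-\rho}\frac{du}{(x+u^\beta)^2}.$$
Since $\beta\ge1/2$, the integral diverges as $x\downarrow0$. Fix $x$ for which the right side exceeds $c$. Then fix $N$ with $f(n)<x/2$ for $n\ge N$. Condition (1) holds for all large $k$.

For a noisy alternative $j$, consider the event
$$X_{j,n}>\|f\|\ \text{ for }n\le N,\qquad X_{j,n+1}>-nx/2\ \text{ for }n\ge N .$$
The means lie in $[-1,0]$, so its probability is bounded below by a positive constant. With high probability, it occurs for some $j$. Then (2) holds, and Lemma 1 proves the claim about sample sizes.

If this $j$ ends with at most $N$ observations, its sample mean is positive. Suppose it ends with $n+1>N$ observations. By the proof of Lemma 1, the largest UCB value is at least $x$ in every round, so $U_j(n)\ge x$. Thus $\bar X_j(n)>x/2$, and $\bar X_j(n+1)>0$. Every noiseless alternative has sample mean at most zero, which proves the second claim. ∎

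### EC.1.10. Proof of Proposition 2

Use the instance of Case 1 in Section EC.1.4, now with $K_0=\sqrt{2\ell}\,(\gamma+3)$. Give the inferior alternatives the smallest labels, and take $x=r+f(N)$.

Because $f$ is non-increasing, $J_i\le N$ implies $J_i\le T_i(x)\le N$. The estimates of Case 1 and (EC.3) apply. For large $k$, the following then hold with probability at least $1-\delta$:

- Condition (1) holds, so every good alternative ends with at most $N$ observations.
- Some inferior $j$ has $\bar X_j(n)\ge2$ for all $n\le N$.

If $j$ ends with more than $N$ observations, the selection is inferior. Otherwise, consider any round in which a good $i$ has $n_i\ge n_j$. Then
$$U_i(n_i)\le1+f(n_i)<2+f(n_j)\le U_j(n_j),$$
so $i$ is not sampled. No good alternative ever has more observations than $j$, and the tie-breaking rule selects an inferior one. ∎

### EC.1.11. Proof of Proposition 3

Let $\lceil k/2\rceil$ alternatives equal the constant $0$, and put $y=u_1(0)>0$. Give the others a two-point law with mean $-\gamma$ that equals $y$ with probability $p>0$. Its variance is $(y+\gamma)^2p/(1-p)$, which is at most one for a small fixed $p$.

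Fix $c>1$, and let $x=\min\{u_n(0):n\le\lceil2c\rceil+1\}>0$. All good alternatives have the same crossing time $N=T_i(x)$. It is finite, independent of $k$, and at least $2c+2$. Hence (1) holds for $B=\lceil ck\rceil$.

With high probability, some inferior $j$ begins with $N$ copies of $y$. Then $U_j(n)=u_n(y)>y=u_1(0)$ for all $n\le N$, which is (2). By Lemma 1, the probability of good selection tends to zero. ∎
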